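# Exact Worst-Case Guarantees for Active Perception with Limited Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a limited sensing budget often chooses its information sources by greedily maximizing mutual information. For partially observable Markov decision processes with conditionally independent sources, Ghasemi and Topcu bounded the resulting errors in belief and in value through the largest affordable information $I^*$. We show that both bounds are false and determine the exact worst cases. Our main result is a Pinsker inequality for two posteriors. On finite spaces, and with no independence assumption, the posteriors of a state $\mathbf s$ given $\mathbf x$ and given $\mathbf y$ are at expected $\ell_1$ distance at most $\nu(\mathcal I(\mathbf s;\mathbf x,\mathbf y))$. Here $\nu(I)\le\sqrt{2I}$ is the inverse of Vajda's tight bound. For $I^*\le I$, rewards in $[-1,1]$ and discount factor $\gamma$, the worst-case belief error of greedy selection is exactly $\nu(2I)$, and its worst-case one-step value loss is exactly $\nu(I)/(1-\gamma)$. If $I^*\le I$ along the runs being compared, its worst-case cumulative loss against exact information maximization is $\sum_{t\ge0}\gamma^t\nu((t+1)I)$. Unless P = NP, no deterministic polynomial-time rule has a better one-step guarantee in terms of $I$, uniformly in $\gamma$, than querying nothing.

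## I. Introduction

An agent acting under partial observability may discover at runtime that nearby sensors or other agents can tell it more about its state. Power and bandwidth usually allow it to consult only a few of them. Mutual information is a convenient criterion for this choice, because a greedy algorithm approximately maximizes it. The agent, however, is judged by its reward. It therefore matters what a guarantee on information implies about beliefs and rewards.

Ghasemi and Topcu [1] study this question for partially observable Markov decision processes (POMDPs). Let $I^*$ be the largest mutual information within the budget. Let $b^*$ be the belief obtained from a set of sources attaining it, and $b^g$ the belief obtained from the greedy set. Theorem 2 of [1] asserts that

$$\mathbb E\|b^g-b^*\|_1\le\delta:=\sqrt{2I^*/\sqrt e},\tag{1}$$

and Theorem 3 deduces a value difference of at most $\delta/(1-\gamma)$ for rewards in $[-1,1]$. For an algorithm that collects a fraction $\rho$ of $I^*$, the same argument would give $\sqrt{2(1-\rho)I^*}$. This suggests that better optimization yields better guarantees.

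We show that the valid bound has the opposite sign: it is $\sqrt{2(1+\rho)I^*}$. We derive it from a new inequality for two posteriors, which is sharp at every level of information. We then construct matching instances for the greedy algorithm. The table gives the results for $I^*\le I$ and conditionally independent sources. In the last row, $I^*\le I$ is required along both runs.

| Error of greedy selection | Claimed in [1] | Exact worst case | As $I\to0$ |
|---|---|---|---|
| Belief | $\approx1.10\sqrt I$ | $\nu(2I)$ | $2\sqrt I$ |
| One-step value | $\approx1.10\sqrt I/(1-\gamma)$ | $\nu(I)/(1-\gamma)$ | $\sqrt{2I}/(1-\gamma)$ |
| Cumulative reward | no separate bound | $\sum_t\gamma^t\nu((t+1)I)$ | $\sqrt{2I}\sum_t\gamma^t\sqrt{t+1}$ |

We also determine how far a different algorithm could improve the first two rows. The empty selection guarantees $\nu(I)$ and $\nu(I)/(1-\gamma)$. We prove that improving either guarantee uniformly in $\gamma$ is NP-hard, even with known rewards and any constant multiple of the budget.

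### A. Related Work

Mutual information is monotone and submodular for conditionally independent sources [2]. The factor $1-1/\sqrt e$ in Theorem 1 of [1] is valid [3], and the exact ratio of that greedy scheme for general monotone submodular functions was recently reported to be about $0.42944$ [4]. We study the subsequent step, from information to beliefs and rewards.

Selecting sources by decision value is hard in several models [5]–[7]. Our hardness result locates the exact threshold as a function of $I^*$. Majumdar, Mei and Pacelli [8] bound achievable reward by sensor information. The upper bounds in our Theorems 3 and 4 use a standard change of measure of that kind, and the contribution there is the matching instances.

The tight relation between $\ell_1$ distance and KL divergence was posed by Vajda [9] and determined in [10]. It compares one posterior with the prior. Applied twice with the triangle inequality, it gives $\mathbb E\|b^g-b^*\|_1\le2\nu(I^*)$. This exceeds the truth by a factor $\sqrt2$ as $I^*\to0$, and it is vacuous once $\nu(I^*)\ge1$.

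Two conditional probabilities of one event are called *coherent* [11]. Dubins and Pitman [12] asked for the largest expectation of a given function of such a pair; see also [13, Problem 5.3]. For the absolute difference, sharp results are known for tail probabilities [14], for moments of order at most two [15], and asymptotically for high moments [16]. We solve the problem for every exponential moment of the signed difference. To our knowledge, this bound and the two-posterior inequality are new.

Our proof constructs a dual certificate, following the general method of Arieli, Babichenko and Sandomirskiy [17]. The passage from exponential moments to mutual information is the usual transportation argument [18], [19].

## II. Preliminaries and Problem Statement

This section recalls the model of [1] and the function $\nu$, and then states the problem. Logarithms are natural.

### A. Preliminaries

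*1) POMDP:* Consider a finite POMDP $(S,A,T,\Omega,O,R,\gamma)$ with $|R|\le1$ and $0<\gamma<1$. Its optimal value function $V$ is a supremum of linear functions $b\mapsto\alpha\cdot b$ with $\|\alpha\|_\infty\le1/(1-\gamma)$. Hence $V$ is convex and $1/(1-\gamma)$-Lipschitz in $\ell_1$. Let $\pi^*$ choose a Bellman-optimal action at every belief. Both $V$ and $\pi^*$ are computed without the auxiliary sources.

*2) Greedy Perception:* At each step $t=0,1,\dots$, the agent holds a belief $b$ about the state $\mathbf s$. It is offered sources $\boldsymbol\omega^1,\dots,\boldsymbol\omega^n$ with positive costs and a budget, all of which may vary with $t$. Each source has finitely many outputs, which depend on the past only through the current state and the last action. The agent queries a set $\iota$ within the budget, forms the posterior $b^\iota$, and plays $\pi^*(b^\iota)$.

The perception objective is

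$$f(\iota)=\mathcal I\big(\mathbf s;(\boldsymbol\omega^i)_{i\in\iota}\big).$$

Algorithm 1 of [1] repeatedly examines the remaining source with the largest ratio of marginal gain to $(\text{cost})^\beta$, and adds it if it fits. It returns the better of the resulting set and the best feasible singleton. We call its output $\iota^g$. We write $\iota^*$ for a feasible maximizer of $f$, and set $I^*=f(\iota^*)$, $b^g=b^{\iota^g}$ and $b^*=b^{\iota^*}$.

*3) The Tight Pinsker Function:* For $\lambda>0$ and $I\ge0$, define

$$\psi(\lambda)=\max_{0\le p\le1}\{\log(1-p+pe^\lambda)-\lambda p\},\qquad \nu(I)=\inf_{\lambda>0}\frac{2(I+\psi(\lambda))}{\lambda}.$$

The function $\nu$ is concave and nondecreasing. Hoeffding's lemma states that $\psi(\lambda)\le\lambda^2/8$, so $\nu(I)\le\sqrt{2I}$ and $\nu$ is continuous. We use the variational inequality [18]

$$\mathbb E_P[Z]\le D_{KL}(P\|Q)+\log\mathbb E_Q[e^Z].\tag{2}$$

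Applied to multiples of indicators, it gives

$$\|P-Q\|_1\le\nu(D_{KL}(P\|Q)).\tag{3}$$

Taking nearly fair coins in (3) shows that $\nu(I)\sim\sqrt{2I}$ as $I\to0$.

For real $\lambda\ne0$, put

$$h_\lambda=\frac{\lambda}{1-e^{-\lambda}},\qquad l_\lambda=\frac{\lambda}{e^\lambda-1},\qquad p_\lambda=\frac{1-l_\lambda}{\lambda},\qquad q_\lambda=p_\lambda h_\lambda.$$

Dropping subscripts, we have $h,l>0$, $0<p<1$, and

$$h=le^\lambda=l+\lambda=1+\lambda(1-p),\qquad ph+(1-p)l=1.\tag{4}$$

Now let $\lambda>0$. Then $p\le1/2$, because $\lambda(1-2p)=\lambda\coth(\lambda/2)-2\ge0$. The maximum defining $\psi$ is attained at $p_\lambda$, so $\psi(\lambda)=-\log l-\lambda p$. Writing $d$ for binary KL divergence, we get

$$J(\lambda):=d(q_\lambda\|p_\lambda)=\lambda(q_\lambda-p_\lambda)-\psi(\lambda).$$

Together with (3) and the definition of $\nu$, this yields

$$\nu(J(\lambda))=2(q_\lambda-p_\lambda).\tag{5}$$

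The function $J$ is continuous, with limits $0$ at $0$ and $\infty$ at $\infty$. Thus (3) is tight at every level, as shown in [10], and $\nu(I)<2$ for all $I$.

### B. Problem Statement

Let $U(\mu)$ be the expected discounted reward when a perception policy $\mu$ is used together with $\pi^*$. Let $\mu^g$ select $\iota^g$ at every step, and let $\mu^{\rm ex}$ select the exact maximizer $\iota^*$.

**Problem 1.** Given $I>0$, determine the largest possible values of

$$\mathbb E\|b^g-b^*\|_1,\qquad \mathbb E[V(b^*)-V(b^g)],\qquad U(\mu^{\rm ex})-U(\mu^g)$$

when $I^*\le I$. For the third quantity, the condition applies at every belief visited by either policy. Determine also how much an efficient algorithm can reduce the first two.

## III. Limits of Active Perception with Limited Budget

We keep the hypothesis of [1] for all perception instances. Lemma 2 and Theorem 1 do not need it.

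**Assumption 1.** The sources are independent conditionally on the current state and the last action.

### A. Proposed Constructions

All our extremal instances use one channel. Let $0<p<q<1$, let $pN$ be an integer, and let $z$ be uniform on $\mathbb Z_N$. Say that $x\in\mathbb Z_N$ *hits* $z$ if $z-x\in\{0,\dots,pN-1\}$. A *$(p,q)$-reading* of $z$ is, with probability $q$, a uniform element that hits $z$. Otherwise it is a uniform element that does not.

A reading has the following properties, each immediate from Bayes' rule.

- It is uniformly distributed and carries $d(q\|p)$ nats about $z$.
- Every resulting posterior is at $\ell_1$ distance $2(q-p)$ from uniform.
- The reading itself is the unique guess most likely to hit $z$, and it hits with probability $q$. Without the reading, every guess hits with probability $p$.

By (5) and continuity, for all $I,\epsilon>0$ there are rational $p<q$ with

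$$d(q\|p)<I,\qquad 2(q-p)>\nu(I)-\epsilon.\tag{6}$$

In our instances, a hidden coordinate of the state decides whether a source returns a reading or *noise*, meaning an independent uniform element of $\mathbb Z_N$. The agent cannot tell the two apart. The next lemma lets us control which set is selected, so that no example relies on ties.

**Lemma 1.** *Consider $n$ sources with objective $f_0$. Let $C_1,\dots,C_n\subseteq\{1,\dots,m\}$ and $\eta>0$. One can append an independent coordinate with $m+1$ values to the state, and a function of it to each observation, so that the posteriors of the original state are unchanged and*

$$f(\iota)=f_0(\iota)+G\Big(\Big|\bigcup_{i\in\iota}C_i\Big|\Big),$$

*where $G$ is strictly increasing and $0\le G\le\eta$.*

*In particular, suppose there are four unit-cost sources, the budget is two, and $f_0(\iota)$ is proportional to $|\iota|$. Then one can arrange that $\iota^g=\{1,2\}$ for every $\beta$ and that $\iota^*=\{3,4\}$ is the unique maximizer.*

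The appended coordinate never affects rewards or later states.

### B. Theoretical Analysis

We first show that the sharp form of Hoeffding's lemma survives when the variable and its mean are replaced by two arbitrary conditional expectations.

**Lemma 2.** *Let $\phi$ be a random variable in $[0,1]$, and let $X=\mathbb E[\phi\mid\mathbf x]$ and $Y=\mathbb E[\phi\mid\mathbf y]$ for arbitrary random variables $\mathbf x,\mathbf y$. For every $\lambda>0$,*

$$\log\mathbb E\,e^{\lambda(X-Y)}\le\psi(\lambda).$$

Equality holds when $X=\phi$ is Bernoulli with mean $p_\lambda$ and $Y$ is constant. Letting $\lambda\to0$ recovers the known bound $\mathbb E(X-Y)^2\le1/4$ [15]. The lemma leads to our main inequality.

**Theorem 1.** *Let $\mathbf s,\mathbf x,\mathbf y$ have any joint distribution on finite sets. Let $b^{\mathbf x}$ and $b^{\mathbf y}$ be the posteriors of $\mathbf s$ given $\mathbf x$ and given $\mathbf y$. Then*

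$$\mathbb E\|b^{\mathbf x}-b^{\mathbf y}\|_1\le\nu\big(\mathcal I(\mathbf s;\mathbf x,\mathbf y)\big)\le\sqrt{2\,\mathcal I(\mathbf s;\mathbf x,\mathbf y)}.$$

The classical inequality gives the same bound for the distance between the joint posterior and the prior. It does not imply Theorem 1 by comparison, since that distance can be smaller. For example, let $\mathbf x,\mathbf y$ be independent Bernoulli variables of mean $1/4$, and let $\mathbf s$ be binary with $\Pr(\mathbf s=1\mid x,y)=(1+x-y)/2$. The two posteriors are at expected distance $9/16$, while the joint posterior is at expected distance $3/8$ from the prior.

Applying Theorem 1 to the greedy and optimal sets gives the exact replacement for (1).

**Theorem 2.** *Under Assumption 1,*

$$\mathbb E\|b^g-b^*\|_1\le\nu\big(I^*+f(\iota^g)\big)\le\nu(2I^*)\le2\sqrt{I^*}.$$

*For every $I>0$ and every $\beta$, the supremum of the left side over instances with $I^*\le I$ equals $\nu(2I)$. This holds already for four unit-cost sources, budget two, and a unique maximizer $\iota^*$.*

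Passing from beliefs to values by the Lipschitz property alone would give $\nu(2I^*)/(1-\gamma)$. Convexity gives the smaller, exact answer.

**Theorem 3.** *Any two feasible sets $\iota,\iota'$ satisfy*

$$\mathbb E[V(b^\iota)-V(b^{\iota'})]\le\frac{\nu(I^*)}{1-\gamma}.$$

*For every $I>0$, $\gamma$ and $\beta$, the suprema of $\mathbb E[V(b^*)-V(b^g)]$ and of $\mathbb E[V(b^g)-V(b^*)]$ over instances with $I^*\le I$ both equal $\nu(I)/(1-\gamma)$.*

We treat both signs because the first is the loss and the second is the expression printed in [1]. The best constants multiplying $\sqrt{I^*}$ in Theorems 2 and 3 of [1] are therefore $2$ and $\sqrt2$. Reading (1) in bits would raise its constant only to about $1.32$.

The function $V$ ignores all later auxiliary observations, so Theorem 3 does not bound the loss in cumulative reward. The next theorem does.

**Theorem 4.** *Fix $I>0$ and $\gamma$. If a perception policy $\mu$ satisfies $\mathbb E f(\iota_t)\le I$ at every step $t$, then every perception policy $\mu'$ satisfies*

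$$U(\mu)-U(\mu')\le\sum_{t=0}^\infty\gamma^t\,\nu((t+1)I).$$

*For every $\beta$, the right side is the supremum of $U(\mu^{\rm ex})-U(\mu^g)$ over instances in which $I^*\le I$ at every belief visited by either of these two policies.*

Since $\sum_t\gamma^t\sqrt{t+1}=\Theta((1-\gamma)^{-3/2})$, no bound of the form $C\sqrt I/(1-\gamma)$ holds for the cumulative loss. In our instances, greedy selection departs from exact maximization only once, at step zero.

Finally, we turn from the greedy algorithm to all efficient algorithms. Inputs are explicit rational tables, including the rewards.

**Theorem 5.** *Fix $I>0$, $\epsilon>0$ and $\kappa\ge1$, and assume $\mathrm P\ne\mathrm{NP}$. Consider any deterministic polynomial-time algorithm that returns a set $\iota$ of cost at most $\kappa$ times the budget. There is an instance satisfying Assumption 1, with unit costs and $I^*\le I$, on which*

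$$\mathbb E\|b^\iota-b^*\|_1>\nu(I)-\epsilon\qquad\text{and}\qquad\mathbb E[V(b^*)-V(b^\iota)]>\frac{\nu(I)-\epsilon}{1-\gamma}$$

*for every maximizer $\iota^*$. Its discount factor depends only on $I$ and $\epsilon$.*

By Theorems 1 and 3, the empty set has errors at most $\nu(I)$ and $\nu(I)/(1-\gamma)$. Both thresholds are therefore exact.

## IV. Numerical Example

The failure of the two bounds in [1] can be checked by hand. Let the state be uniform on twelve values, consisting of one ternary digit and two bits. Source 1 reveals the ternary digit at cost 3. Sources 2 and 3 reveal one bit each at cost 2. The budget is 4 and $\beta=1$.

Since $(\log3)/3>(\log2)/2$, the algorithm takes source 1, after which nothing else fits. Source 1 is also the best singleton. Thus $\iota^g=\{1\}$, whereas $\iota^*=\{2,3\}$ and $I^*=\log4$. The beliefs $b^g$ and $b^*$ are uniform on four and three states, with one state in common. Therefore

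$$\|b^g-b^*\|_1=\tfrac32,\qquad\text{while}\qquad\delta<1.30.$$

Suppose the agent makes one guess, and from that step on receives $+1$ per step if it was right and $-1$ otherwise. If it must name the two bits, then $(1-\gamma)(V(b^*)-V(b^g))=3/2$. If it must name the ternary digit, then $(1-\gamma)(V(b^g)-V(b^*))=4/3$. Both exceed $\delta$.

The faulty step in [1] is the use of the Pythagorean inequality for KL divergence. That inequality applies when $b^g$ is the information projection of the prior onto a convex set containing $b^*$, which greedy selection does not ensure. In this example, $D_{KL}(b^*\|b^g)=\infty$.

## V. Conclusion

We proved a sharp Pinsker inequality for two posteriors and determined the worst-case belief, value and cumulative errors of greedy perception in terms of the affordable information. Unless P = NP, one-step guarantees that depend only on this quantity and hold for every discount factor cannot favor an efficient rule over the empty selection. Explaining the practical benefit of greedy perception therefore requires further structure. Our constructions allow the state space to grow, and the exact worst cases for a fixed number of states remain open.

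## Appendix I: Proof of Lemma 1

Let $\tau=1/(\Lambda m^2)$ for an integer $\Lambda\ge2$. The new coordinate $u$ takes each value in $\{1,\dots,m\}$ with probability $\tau$, and equals $0$ otherwise. Source $i$ additionally reports $u\,\mathbf 1\{u\in C_i\}$. This is a function of the state, so Assumption 1 is preserved.

By independence, posteriors factorize and informations add. A set covering $c$ elements gains

$$G(c)=-c\tau\log\tau-(1-c\tau)\log(1-c\tau).$$

Covering one more element splits an outcome into two of positive probability, so $G$ is strictly increasing. Moreover,

$$G(m)\le m\tau(1-\log\tau)\le(2+\log\Lambda)/\Lambda.$$

This is at most $\eta$ for a choice of $\Lambda$ that depends only on $\eta$.

For the last assertion, take

$$C_1=\{3,\dots,8\},\quad C_2=\{11,12,13\},\quad C_3=\{1,\dots,5\},\quad C_4=\{6,\dots,10\}.$$

The singletons cover $6,3,5,5$ elements. The pair $\{1,2\}$ covers $9$, the pair $\{3,4\}$ covers $10$, and all other pairs cover $8$. Hence greedy selection takes 1 and then 2, while $\{3,4\}$ is the unique maximizer. ∎

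## Appendix II: Proof of Lemma 2

Write $h,l,p$ for $h_\lambda,l_\lambda,p_\lambda$, and define

$$g(w)=g_\lambda(w)=h(1-e^{-\lambda w})-\lambda w.$$

This function is concave on $\mathbb R$, and $g(0)=g(1)=0$. By (4) and $\psi(\lambda)=-\log l-\lambda p$,

$$e^{\lambda(X-Y)-\psi(\lambda)}=1+\lambda(X-Y)-g(1-X+Y-p).$$

Since $\mathbb EX=\mathbb EY$, it suffices to prove that $\mathbb E\,g(1-X+Y-p)\ge0$.

*Step 1: A certificate.* Define $\chi:[0,1]\to\mathbb R$ by

$$\chi(w)=\begin{cases}-g(w-p)/(1-w),&w\le p,\\ g(w+1-p)/w,&w\ge p.\end{cases}$$

Both expressions vanish at $p$. We claim that

$$F(u,v):=g(u+v-p)-u\chi(u)+(1-v)\chi(v)\ge0\quad\text{on }[0,1]^2.\tag{7}$$

Given (7), add its instances at $(1-X,Y)$ and $(Y,1-X)$ with weights $\phi$ and $1-\phi$. The result is

$$g(1-X+Y-p)\ge(\phi-X)\chi(1-X)-(\phi-Y)\chi(Y).$$

Both terms on the right have mean zero, which proves the lemma. It remains to establish (7).

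*Step 2: Reduction to one variable.* For $u>p$, concavity gives

$$\partial_uF=g'(u+v-p)-g'(u+1-p)\ge0.$$

For $v<p$, it gives

$$\partial_vF=g'(u+v-p)-g'(v-p)\le0.$$

We may therefore assume $u\le p\le v$. By concavity again,

$$g(u+v-p)\ge p\,g\Big(\frac up\Big)+(1-p)\,g\Big(\frac{v-p}{1-p}\Big).$$

So (7) follows from the two inequalities

$$p\,g\Big(\frac up\Big)+\frac{u}{1-u}\,g(u-p)\ge0\qquad(0\le u\le p),\tag{8}$$

$$(1-p)\,g\Big(\frac{v-p}{1-p}\Big)+\frac{1-v}{v}\,g(v+1-p)\ge0\qquad(p\le v\le1).\tag{9}$$

We have $p_{-\lambda}=1-p_\lambda$ and $g_{-\lambda}(w)=g_\lambda(1-w)$. Hence (9) is (8) for the parameter $-\lambda$ at $u=1-v$. It suffices to prove (8) for every real $\lambda\ne0$.

*Step 3: Proof of (8).* Substitute $u=p(1-\sigma)$ with $\sigma\in[0,1]$, and multiply by $(1-u)/p$. The left side of (8) becomes

$$\Phi(\sigma)=\lambda\sigma+l(1-p+p\sigma)(1-e^{\lambda\sigma})+h(1-\sigma)(1-e^{\lambda p\sigma}).$$

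By (4), $\Phi(0)=\Phi'(0)=\Phi(1)=0$. Put

$$D_1=2p+\lambda(1-p+p\sigma),\qquad D_2=2-\lambda p(1-\sigma),\qquad r=e^{\lambda(1-p)\sigma}\frac{D_1}{D_2}.$$

Since $\lambda p=1-l<1$, we have $D_2>1$. Differentiation gives

$$\Phi''=\lambda e^{\lambda p\sigma}D_2\,(ph-lr),$$

and, wherever $D_1>0$,

$$(\log r)'=\lambda\Big(1-p+\frac p{D_1}-\frac p{D_2}\Big).$$

If $\lambda>0$, then $D_1>0$ and $p\le1/2$, so $r$ is increasing.

If $\lambda<0$, then $D_1$ is decreasing and $D_1<2\le D_2$. So $r$ decreases while $D_1>0$, and is nonpositive afterwards.

In both cases, once $\Phi''$ is negative it stays negative. Thus, for some $\sigma_0\in[0,1]$, the function $\Phi$ is convex on $[0,\sigma_0]$ and concave on $[\sigma_0,1]$. It is nonnegative on the first interval because $\Phi(0)=\Phi'(0)=0$. It is nonnegative on the second because $\Phi(\sigma_0)\ge0=\Phi(1)$. ∎

## Appendix III: Proof of Theorem 1

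Let $b$ be the prior, and discard states of probability zero. For each fixed state $s$, define

$$\phi_s=\mathbf 1\{b^{\mathbf x}(s)>b^{\mathbf y}(s)\},\qquad X_s=\mathbb E[\phi_s\mid\mathbf x],\qquad Y_s=\mathbb E[\phi_s\mid\mathbf y].$$

These are functions of $(\mathbf x,\mathbf y)$. The conditional expectations are taken under the marginal law $P_{\mathbf{xy}}$. For $\lambda>0$,

$$\begin{aligned}
\frac\lambda2\,\mathbb E\|b^{\mathbf x}-b^{\mathbf y}\|_1
&=\lambda\sum_s\mathbb E\big[\phi_s\,(b^{\mathbf x}(s)-b^{\mathbf y}(s))\big]\\
&\overset{(a)}=\lambda\sum_s\mathbb E\big[X_sb^{\mathbf x}(s)-Y_sb^{\mathbf y}(s)\big]\\
&\overset{(b)}=\sum_sb(s)\,\mathbb E\big[\lambda(X_s-Y_s)\mid\mathbf s=s\big]\\
&\overset{(c)}\le\sum_sb(s)\Big(D_{KL}(P_{\mathbf{xy}\mid s}\|P_{\mathbf{xy}})+\log\mathbb E\,e^{\lambda(X_s-Y_s)}\Big)\\
&\overset{(d)}\le\mathcal I(\mathbf s;\mathbf x,\mathbf y)+\psi(\lambda).
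\end{aligned}$$

Here (a) is the tower property, (b) is Bayes' rule, (c) is (2), and (d) is Lemma 2. Multiplying by $2/\lambda$ and taking the infimum completes the proof. ∎

## Appendix IV: Proof of Theorem 2

Theorem 1 bounds the expected distance by $\nu(f(\iota^g\cup\iota^*))$. Under Assumption 1, $f$ is nonnegative and submodular [2]. Hence $f(\iota^g\cup\iota^*)\le f(\iota^g)+I^*\le2I^*$.

For the lower bound, choose $p,q$ by (6) with $2I$ in place of $I$. Let the state $(j,z)$ be uniform on $\{1,2,3,4\}\times\mathbb Z_N$. Source $i$ returns a $(p,q)$-reading of $z$ if $j=i$, and noise otherwise.

Given $j$, the four outputs are independent and uniform. So $j$ remains uniform under every posterior, and

$$f_0(\iota)=|\iota|\,d(q\|p)/4.$$

For each value of $j$, exactly one of the sets $\{1,2\}$ and $\{3,4\}$ contains the reading. Conditionally on $j$, one posterior of $z$ is therefore uniform and the other is at distance $2(q-p)$ from it. Averaging over $j$ gives

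$$\|b^{\{1,2\}}-b^{\{3,4\}}\|_1=2(q-p)>\nu(2I)-\epsilon.$$

Apply Lemma 1 with $\eta=I-d(q\|p)/2$. Then $\iota^g=\{1,2\}$, $\iota^*=\{3,4\}$ and $I^*\le I$. The distance does not decrease, since the marginals on $(j,z)$ are unchanged. ∎

## Appendix V: Proof of Theorem 3

For every feasible $\iota$,

$$V(b)\le\mathbb EV(b^\iota)\le V(b)+\frac{\nu(I^*)}{1-\gamma}.$$

The first inequality is Jensen's. The second follows from the Lipschitz property and Theorem 1 with $\mathbf y$ constant. Subtracting gives the upper bound.

For the lower bound, choose $p,q$ by (6). Let the state $(j,z,z')$ be uniform on $\{1,2\}\times\mathbb Z_N^2$. Source $j$ returns a reading of $z'$, source $j+2$ returns a reading of $z$, and the other two return noise. Given $j$, the outputs are independent and uniform, so $f_0(\iota)=|\iota|\,d(q\|p)/2$. Lemma 1 gives $\iota^g=\{1,2\}$, $\iota^*=\{3,4\}$ and $I^*\le I$.

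An action is a pair $(x_1,x_2)\in\mathbb Z_N^2$, and it succeeds if $x_j$ hits $z$. Success pays $+1$ now and, through an absorbing state, at every later step. Failure likewise pays $-1$.

With $\{1,2\}$, every action succeeds with probability $p$. With $\{3,4\}$, the unique best action is $(\omega^3,\omega^4)$, which succeeds with probability $q$. Therefore

$$V(b^*)-V(b^g)=\frac{2(q-p)}{1-\gamma}>\frac{\nu(I)-\epsilon}{1-\gamma}.$$

Defining success through $z'$ instead of $z$ reverses the sign. ∎

## Appendix VI: Proof of Theorem 4

*Upper bound.* Let $b_t$ and $b_t'$ be the beliefs before and after the query at step $t$ under $\mu'$. Convexity and the Bellman equation give

$$\mathbb EV(b_t)\le\mathbb EV(b_t')=\mathbb E[R(s_t,a_t)+\gamma V(b_{t+1})].$$

Iterating yields $U(\mu')\ge V(b_0)$.

Let $P$ be the law of the trajectory under $\mu$. Define $Q$ by one change: each auxiliary observation is drawn from its $P$-conditional law given the agent's history, without reference to the state. On histories of $P$-probability zero, make arbitrary choices.

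Under $Q$, the agent can generate these observations itself. It therefore follows a randomized history-dependent policy of the original POMDP, and earns at most $V(b_0)$.

By the chain rule, the KL divergence between $P$ and $Q$ up to the action at step $t$ is $\sum_{k\le t}\mathbb E_Pf(\iota_k)\le(t+1)I$. By (3), the expected rewards at step $t$ differ by at most $\nu((t+1)I)$. Summing gives

$$U(\mu)\le V(b_0)+\sum_t\gamma^t\nu((t+1)I),$$

which proves the upper bound.

*Two Markov chains.* We need (3) to be tight at all times simultaneously. We use a likelihood ratio that takes only two values at each time, in analogy with the parabolic martingale [20].

Fix a horizon $L$ and $0<I'<I$. By the intermediate value theorem, choose $0<\lambda_0<\dots<\lambda_L$ with $J(\lambda_t)=(t+1)I'$. For a *level* $\xi\in\{+1,-1\}$, set $r_t(+1)=h_{\lambda_t}$ and $r_t(-1)=l_{\lambda_t}$. At time $-1$ there is a single level, with $r_{-1}=1$. Define

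$$p_t^\xi=\frac{r_{t-1}(\xi)-l_{\lambda_t}}{\lambda_t},\qquad q_t^\xi=\frac{p_t^\xi\,h_{\lambda_t}}{r_{t-1}(\xi)}.$$

By (4), $1-q_t^\xi=(1-p_t^\xi)\,l_{\lambda_t}/r_{t-1}(\xi)$. As $\lambda$ grows from $0$, $h_\lambda$ increases from $1$ and $l_\lambda$ decreases from $1$. Hence

$$0<p_t^\xi<q_t^\xi<1,\qquad\text{and}\qquad p_t^{+1}>p_t^{-1}\quad\text{for }t\ge1.\tag{10}$$

Consider two chains of levels. From $\xi_{t-1}=\xi$, the *informed* chain moves to $\xi_t=+1$ with probability $q_t^\xi$, and the *blind* chain does so with probability $p_t^\xi$.

The likelihood ratio of their paths up to time $t$ telescopes to $r_t(\xi_t)$. Its mean under the blind chain is one. So $\xi_t=+1$ has probability $p_{\lambda_t}$ in the blind chain and $q_{\lambda_t}$ in the informed chain. The path divergence is thus $J(\lambda_t)=(t+1)I'$. The chain rule and (5) give

$$\mathbb E_{\rm inf}\,d\big(q_t^{\xi_{t-1}}\big\|p_t^{\xi_{t-1}}\big)=I',\qquad \mathbb E_{\rm inf}\,\xi_t-\mathbb E_{\rm bl}\,\xi_t=\nu((t+1)I').\tag{11}$$

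Perturb the finitely many $p_t^\xi$ to rationals with a common denominator $N$. For a small enough perturbation, (10) persists, the first quantity in (11) stays below $I$, and the second changes by at most $\epsilon$.

*The POMDP.* The original observations are uninformative. Step zero uses the state, sources and guesses of Appendix V with parameters $(p_0,q_0)$. We set $\xi_0=+1$ on success and $\xi_0=-1$ otherwise.

At each step $1\le t\le L$, the state is $(t,\xi,z)$, where $\xi=\xi_{t-1}$ and $z$ is fresh and uniform. One affordable source returns a $(p_t^\xi,q_t^\xi)$-reading of $z$. The agent guesses an element of $\mathbb Z_N$. We set $\xi_t=+1$ exactly when the guess hits $z$, with hitting defined by $p_t^\xi$.

The reward at each step $t\le L$ is $\xi_t$. Afterwards the process is absorbed with reward zero. Let $W=\sum_{t\le L}\gamma^t\,\mathbb E_{\rm bl}\,\xi_t$.

At step zero only, the agent may instead *quit*. This pays $(1-\gamma)(W+\eta)$ now and, through an absorbing state, at every later step. Choose $0<\eta<2(q_0-p_0)$ small enough that this reward lies in $[-1,1]$. Sources return noise in absorbing states. An action label that does not apply at a step duplicates one that does.

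*The two runs.* Without readings, every sequence of guesses produces the blind chain. By (10) and backward induction, the continuation value of level $+1$ in the original POMDP is at least that of level $-1$. A hit is therefore worth at least 2 more to $\pi^*$ than a miss.

Under $\mu^g$, the agent queries $\{1,2\}$. Every guess then has value $W$, so the agent quits and $U(\mu^g)=W+\eta$. At all later steps $I^*=0$.

Under $\mu^{\rm ex}$, it queries $\{3,4\}$. Guessing the outputs has value at least $W+2(q_0-p_0)$, so it does not quit. At each later step $t\le L$ it queries the single source, whose output is independent of the level. Guessing that output uniquely maximizes the hit probability at both levels, so $\pi^*$ does so. The levels therefore follow the informed chain.

Along this run, $I^*$ at step $1\le t\le L$ is the first quantity in (11), which is below $I$. At step zero, Lemma 1 ensures $I^*\le I$. Finally,

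$$U(\mu^{\rm ex})-U(\mu^g)\ge\sum_{t=0}^L\gamma^t\big(\nu((t+1)I')-\epsilon\big)-\eta.$$

Let $\epsilon,\eta\to0$, then $I'\uparrow I$, and then $L\to\infty$. ∎

## Appendix VII: Proof of Theorem 5

We reduce from Label Cover. An instance is a bipartite graph with $k$ left vertices of equal degree, and a map $\varphi_{jw}:\Sigma\to\Sigma'$ for each edge $(j,w)$. Left vertices receive labels from $\Sigma$ and right vertices from $\Sigma'$. An edge is satisfied if its map sends the left label to the right label.

For every $\epsilon_0>0$, there are fixed alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\epsilon_0$ of the edges. This is the standard consequence of the PCP theorem and parallel repetition [21], [22].

By (6), choose rational $p,q$ and $\gamma,\zeta\in(0,1)$ such that

$$d(q\|p)<I,\qquad 2\gamma^3(1-\zeta)(q-p)>\nu(I)-\epsilon.\tag{12}$$

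Take $\epsilon_0<\zeta^2/(4\kappa)$.

*Sources.* The state contains a uniform edge $(j,w)$ and independent uniform variables $z_\sigma\in\mathbb Z_N$ for $\sigma\in\Sigma$. There is a unit-cost source $(i,\sigma)$ for each left vertex $i$ and label $\sigma$. It returns a $(p,q)$-reading of $z_\sigma$ if $j=i$, and noise otherwise. The budget is $k$.

Given the edge, all outputs are independent and uniform. The edge therefore stays uniform under every posterior. Since $j$ is uniform, $f_0(\iota)=|\iota|\,d(q\|p)/k$.

Two distinct sources *conflict* if they have the same left vertex, or if their labels map to different labels at a common neighbor. For each source, form the set of conflicting pairs that contain it, and pad these sets with private elements to a common size. Apply Lemma 1 to them with $\eta=I-d(q\|p)$.

Then $I^*\le I$. If the Label Cover instance is satisfiable, the maximizers of $f$ are exactly the conflict-free sets of size $k$. These are the left halves of the satisfying labelings.

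*Dynamics.* The sources are offered at step zero. The edge and the variables $z_\sigma$ stay fixed through step two.

- The action at step zero is ignored, and the next observation reveals $w$.
- At step one the agent names $\sigma'\in\Sigma'$, which is stored in the state. The next observation reveals $j$.
- At step two it names $(\sigma,x)\in\Sigma\times\mathbb Z_N$. If $\varphi_{jw}(\sigma)=\sigma'$, it wins exactly when $x$ hits $z_\sigma$. Otherwise it wins with probability $p$.

Rewards are zero at these three steps. From step three on, they are $+1$ after a win and $-1$ after a loss. Since $N$ and the alphabets are constants, the tables have polynomial size.

Define

$$\theta(\iota)=\mathbb E_w\max_{\sigma'}\Pr\big[\exists\sigma:\ (j,\sigma)\in\iota,\ \varphi_{jw}(\sigma)=\sigma'\ \big|\ w\big].$$

This quantity is computable in polynomial time. At step two, the best winning probability is $q$ if the event in brackets holds, and $p$ otherwise. Hence, for every realization of the outputs,

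$$V(b^\iota)=\frac{\gamma^3}{1-\gamma}\big(2p-1+2(q-p)\theta(\iota)\big).\tag{13}$$

*Soundness.* Suppose $|\iota|\le\kappa k$ and $\theta(\iota)\ge\zeta$. At most a fraction $\zeta/2$ of the left vertices have more than $2\kappa/\zeta$ labels in $\iota$. By regularity, they meet at most a fraction $\zeta/2$ of the edges.

Give each right vertex its maximizing label in the definition of $\theta$. Give each left vertex a uniform choice among its labels in $\iota$, or an arbitrary label if it has none. The expected fraction of satisfied edges is at least

$$\frac\zeta2\cdot\frac{\zeta}{2\kappa}>\epsilon_0.$$

So on instances of the second kind, the algorithm always returns a set with $\theta(\iota)<\zeta$. Unless P = NP, it must also do so on some satisfiable instance, since otherwise computing $\theta$ would distinguish the two kinds.

*Conclusion.* On that satisfiable instance, every maximizer has $\theta(\iota^*)=1$. The value inequality follows from (12) and (13).

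Using the right labels that complete $\iota^*$ shows that $|\iota\cap\iota^*|/k\le\theta(\iota)<\zeta$. Thus, for more than a fraction $1-\zeta$ of the edges $(j,w)$, the source $(j,\sigma)\in\iota^*$ is missing from $\iota$. Conditionally on such an edge, $z_\sigma$ is uniform under $b^\iota$ and at distance $2(q-p)$ from uniform under $b^*$. The edge is uniform under both beliefs, so

$$\|b^\iota-b^*\|_1\ge2(1-\zeta)(q-p)>\nu(I)-\epsilon.\qquad∎$$
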